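# Hidden Coordinates: The Communication Complexity of High-Accuracy Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits $n$ machines must exchange with a central machine to minimize an average of convex Lipschitz functions on the unit ball of $\mathbb R^d$ to high accuracy. For accuracy $2^{-L}$, every randomized protocol needs $\Omega(ndL\min\{d,L/\log(ndL)\})$ bits, even with unlimited common randomness and local computation. For $L\gtrsim d\log(nd)$ this is $\Omega(nd^2L)$, and a cutting-plane protocol matches it up to a polylogarithmic factor. Thus each bit of accuracy costs about $d^2$ bits per machine, however many machines there are. For $n\ge d$, earlier lower bounds gave about $d$. The same technique shows that linear programs with polynomially many constraints and $L$-bit coefficients require $\Omega(nd^{3/2}L)$ bits once $L\gtrsim\sqrt d\log(nd)$.

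## 1 Introduction

Distributed optimization asks $n$ machines, each linked to a central machine, to solve

$$
\operatorname*{minimize}_{x\in\mathbb R^d,\ \|x\|\le 1}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$

where only machine $i$ knows $f_i$. The main cost is the **total communication**, counted in both directions.

Several techniques reduce this cost. The CORE method of Yue et al. [1] compresses both directions with common random projections, at a cost governed by the Hessian spectrum and the strong convexity. For least squares, sampling removes the polynomial dependence on the condition number: a constant-factor solution costs $\tilde O(ndL+d^2L)$ bits on $L$-bit data [5]. When $n\ge d$, this is about one vector per machine. One might hope for the same in all of convex optimization, since at most $d+1$ machines determine whether a system of convex constraints is feasible. Known lower bounds leave this possibility open.

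We show that the hope fails by a factor of $d$. At high accuracy the average machine must exchange as many bits as a $d\times d$ matrix contains, even on instances in which at most $d$ machines matter. The difficulty is finding those machines. Each machine describes its constraints in its own coordinates, and no single party knows how these relate to the global ones. The relevant machines can only be found one after another, and each search requires an expensive conversation with a constant fraction of all machines.

### 1.1 Related Work

**Bit complexity of convex optimization.** Tsitsiklis and Luo [2] posed the problem for two machines. They proved a lower bound of order $dL$ and an upper bound $O(d^2L(L+\log d))$. Alistarh and Korhonen [3] proved a lower bound of order $ndL$ for quadratics and asked for tight bounds beyond quadratics. Alimisis et al. [6] studied quantized preconditioning.

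**Linear programming.** Vempala, Wang and Woodruff [4] showed that solving linear systems costs $\tilde\Theta(nd+d^2L)$ bits, and solved linear programs with $\tilde O(nd^3L+d^4L)$ bits. Ghadiri et al. [5] gave a protocol with $\tilde O(nd^{3/2}L+d^2L)$ bits for polynomial conditioning and inverse-polynomial accuracy. They also proved $\Omega(ndL)$ for feasibility under a restriction on rounds, using high-precision inner products. To our knowledge, no earlier lower bound for linear programming or for (1) has a per-machine cost superlinear in $d$ when $n\ge d$.

**Restricted algorithms.** Arjevani and Shamir [7] bound the number of rounds under a span assumption. Gruntkowska et al. [8] and Tyurin [9] show that server-to-worker traffic limits zero-respecting methods with random sparsification. We place no restriction on the messages.

**Proof techniques.** We use symmetrization [10] and a chain of pointers as in [11]. Assadi, Karpov and Zhang [12] used a recursive construction for low-dimensional linear programs. Our Fourier estimate is a real, matrix-valued form of the inner-product bound of [13], combined with an approximate-rank argument (see [14]). Ranks of Fourier frequencies also appear in quantum lower bounds [15]. Repeating the online phase of a game to remove its preprocessing is a known device [16].

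### 1.2 Contributions

Table 1 compares our bounds with earlier ones.

- **(A)** We prove that (1) has communication complexity $\tilde\Theta(nd^2L)$ for every $n\ge3$, all large $d$, and all $L\gtrsim d\log(nd)$ (Theorems 4.1 and 4.2).
- **(B)** We prove the lower bound $\Omega(nd^{3/2}L)$ for linear programs of polynomial size (Theorem 5.1).

**Table 1.** Total bits for $n\ge d$, with logarithmic factors omitted.

| problem | earlier lower bound | this work | upper bound |
|---|---|---|---|
| convex, $L\gtrsim d\log(nd)$ | $ndL$ [3] | $nd^2L$ | $nd^2L$ (Theorem 4.2) |
| exact LP, $L\gtrsim\sqrt d\log(nd)$ | $ndL$, limited rounds [5] | $nd^{3/2}L$ | $nd^3L$ [4] |

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. We put $[k]=\{1,\dots,k\}$, $\mathrm e(t)=\exp(2\pi\mathrm i t)$ and $\gamma=10^{-3}$. Logarithms are binary. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(ndL)$.

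## 2 Preliminary

**Definition 2.1 (Protocol).** A protocol is a sequence of *exchanges*. In each one the center chooses a machine and sends it a bit. The machine replies with a bit that depends on its input and on the history of its own channel. At the end the center produces the output. All parties see an unlimited common random string, and all maps are measurable. The cost is the worst-case number of bits.

This is the usual coordinator model, up to a constant factor in the cost.

**Assumption 2.2.** Each $f_i$ is convex and $1$-Lipschitz on the unit ball.

**Definition 2.3 (Solving to $L$ bits).** A protocol solves (1) to $L$ bits if, on every input satisfying Assumption 2.2, with probability at least $2/3$ it outputs a point $x$ of the ball with $f(x)\le\min f+2^{-L}$.

The lower bounds use three absolute constants, chosen in this order: $c_1$ small, $C_1$ large, and $C_0$ large. Throughout,

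$$
\ell=\lfloor L/10\rfloor,\qquad \eta=2^{-\ell}.
$$

## 3 Hidden Coordinates: Core Idea

We first hide a change of coordinates between two parties.

**Definition 3.1 (Split).** Let $O\in\mathbb R^{D\times D}$. Draw $U,W,B$ independently and uniformly from $[0,1]^{D\times D}$, and set $Z=\eta O-BU-W$. In a *split* of $O$, Alice holds $(B,Z)$ and Bob holds $(U,W)$.

In our instances machine 1 holds $(U,W)$ and imposes $z'=Uz$ and $z''=Wz$. Machine $i\ge2$ holds $(B_i,Z_i)$, formed from the same $(U,W)$ and from its own independent $B_i$ and $O_i$. It writes its constraints in terms of

$$
w_i=\eta^{-1}(Z_iz+B_iz'+z''),\tag{2}
$$

which equals $O_iz$ when the constraints of machine 1 hold. A machine can therefore use $O_i$ without knowing it.

The next lemma says that a short conversation sees essentially only low-rank frequencies of the hidden matrix. For an integer $1\le\rho<D$, put

$$
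\Gamma=(2D)^{D^2},\qquad \zeta=\eta^{\rho D/4}.
$$

**Lemma 3.2.** *Let $O=O_0+EXF^\top$, where $O_0,E,F$ are fixed and $E,F$ have orthonormal columns. Let $h_\pi(X)$ be the probability of transcript $\pi$ in a private-coin protocol run on a split of $O$. There is a complex measure $\mu_\pi$ of total variation at most $\Gamma$, on pairs $(\Psi',\Psi'')$ with $\operatorname{rank}\Psi'\le\rho$ and $\|\Psi''\|\le\sqrt\eta$, such that*

$$
\Big|h_\pi(X)-\int\mathrm e(\langle\Psi'+\Psi'',X\rangle)\,d\mu_\pi\Big|\le\Gamma\zeta
$$

*whenever the entries of $\eta O$ lie in $[-1,1]$.*

Call a protocol **$\rho$-short** if it has at most $1/(10\Gamma\zeta)$ transcripts. By direct calculation, this holds if

$$
\text{it uses at most }\rho D\ell/8\text{ bits, and }\ \rho\ell\ge16D\log(2D).\tag{3}
$$

Next we hide a sequence of constraints among decoys. Constraints are named by labels.

**Definition 3.3 (Chain).** A chain has $T$ levels, finite label sets $\Lambda_t$, and a density $\theta$. For each $t$, each machine $i\ge2$ receives a set of *decoys* that contains each label of $\Lambda_t$ independently with probability $\theta$.

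For each $t$ we also draw, independently, a *seed* $\xi_t$ and an *owner* $i_t$. The owner is uniform among the machines in $\{2,\dots,n\}$ with the parity of $t$. The *planted label* $\lambda_t\in\Lambda_t$ is a function of $(O_{i_s},\xi_s)_{s\le t}$. It is inserted, unmarked, into the level-$t$ set of machine $i_t$.

The following game measures the cost of asking one machine whether it owns the next label.

**Definition 3.4 (Listing game).** Fix $t\ge2$, a possible owner $i$ of level $t$, and integers $b,M$. A *history* is a function of $(O_2,\dots,O_n)$ and $(i_s,\xi_s)_{s\le t-2}$ with two properties. It determines $(i_s,\lambda_s)_{s\le t-2}$ and all $O_{i'}$ with $i'\ne i$. Together with $(i_{t-1},\xi_{t-1})$, it determines $\lambda_{t-1}$. The game is:

1. Alice and Bob see the history, hold a split of $O_i$, and exchange at most $Tb$ bits.
2. Bob receives $(i_{t-1},\xi_{t-1})$, and they exchange at most $b$ further bits.
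3. Alice lists at most $M$ labels. They win if the list contains $\lambda_t$, computed with $i_t=i$ and a fresh seed $\xi_t$.

**Proposition 3.5.** *Let $n\ge3$, $4\le T\le b$, $b\ge10^5$ and $M=\lceil(nTb)^5/\theta\rceil$. Let $\mathcal A$ be a set of outputs determined by the matrices, owners and seeds. Suppose that:*

1. *For $t\ge2$, given the matrices, the owners and $\xi_1,\dots,\xi_{t-2}$, each value of $\lambda_t$ has probability at most $\gamma/(TM)$.*
2. *For each $t\ge2$ and each possible owner $i$, there is a choice of history for which the listing game cannot be won with probability above $\gamma$.*
3. *Given the matrices, the owners and $\xi_1,\dots,\xi_{T-1}$, each fixed output lies in $\mathcal A$ with probability at most $\gamma$.*

*Then every protocol with at most $10^{-6}nTb$ exchanges outputs an element of $\mathcal A$ with probability at most $0.05$.*

**Remark 3.6.** We use $b\asymp dL$. To verify condition 2, we replay the second phase of the game on many seeds. If the game were easy, a short protocol would learn a constant fraction of a hidden matrix. Lemma 3.2 will rule this out.

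## 4 General Convex Optimization

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ such that for $n\ge3$, $d\ge C_0$ and $L\ge C_0\log(nd)$, every protocol that solves (1) to $L$ bits has cost at least*

$$
c\,ndL\,\min\Big\{d,\ \frac{L}{\log(ndL)}\Big\}.
$$

*In particular, the cost is $\Omega(nd^2L)$ when $L\ge d\log(nd)$.*

**Theorem 4.2.** *For $L\ge\log(2d)$, Algorithm 1 solves (1) to $L$ bits at cost $O(nd^2L\log^2(2ndL))$.*

Algorithm 1 follows the rounded center-of-gravity method of [4]. The addition is a search for the right scale, needed because the local subgradients may nearly cancel.

> **Algorithm 1.** Start with $P$ equal to the unit ball, $Q=400n(d+1)^2$ and $j^*=\lceil L+\log(2Q(d+1)^2)\rceil$. Repeat:
>
> 1. Everyone computes the centroid $\bar x$ and covariance $\Sigma$ of $P$. Machine $i$ picks $g_i\in\partial f_i(\bar x)$ and sets $v_i=\Sigma^{1/2}g_i/n$.
> 2. Say that scale $j$ *fits* if $N_j=\sum_i\lfloor2^jv_i\rfloor$ satisfies $\|N_j\|_\infty\le Q$. To test a scale, the machines send their summands modulo a common random prime.
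> 3. If $j^*$ fits, output $\bar x$. Otherwise find by bisection a scale $j$ that fits while $j+1$ does not.
> 4. Send $N_j$ to all machines. Intersect $P$ with $\{x:\langle N_j,\Sigma^{-1/2}(x-\bar x)\rangle\le\|N_j\|/10\}$.

We now give the hard instance. Put

$$
k=D=\lfloor d/4\rfloor,\quad G=\lceil(ndL)^{C_1}\rceil,\quad K=8kG,\quad r_t=K^{-t},
$$

$$
T=\big\lfloor\min\{\gamma k/20,\ \ell/\log K\}\big\rfloor,\qquad \theta^{-1}=600\,nTK^2(7K)^k.
$$

The variables are $z,z',z''\in\mathbb R^k$ and $y_0,\dots,y_T\in\mathbb R$. The $O_i$ are independent Haar orthogonal matrices. Machine 1 holds the constraints

$$
\|z'-Uz\|\le0,\qquad \|z''-Wz\|\le0,\qquad y_0-1\le0,\qquad \|z\|^2-y_T\le0.
$$

A level-$t$ label is a pair $(a,\tau)$ with $a\in r_t\mathbb Z^k$, $\|a\|\le1$ and $\tau\in r_t^2\mathbb Z\cap[0,5r_{t-1}^2]$. At machine $i$ it names the linear constraint

$$
y_t-2y_{t-1}+2\langle a,w_i\rangle-\|a\|^2+\tau\le0.\tag{4}
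$$

The seed $\xi_t=(j_t,v_t)$ is uniform in $[k]\times\{0,\dots,G-1\}^k$. Starting from $p_0=0$ and $R_0=1$, define

$$
a_t=\operatorname{round}\big(O_{i_t}(p_{t-1}+\tfrac18r_{t-1}e_{j_t})\big)+r_tv_t,\qquad q_t=O_{i_t}^\top a_t,\qquad p_t=2p_{t-1}-q_t,
$$

$$
\tau_t=2\|q_t-p_{t-1}\|^2+2R_{t-1}-R_t.
$$

Here rounding is to the nearest point of $r_t\mathbb Z^k$, and $R_t\in[r_t^2,2r_t^2)$ is the unique number that puts $\tau_t$ in $r_t^2\mathbb Z$. The definitions give

$$
\|p_t-p_{t-1}\|=\|a_t-O_{i_t}p_{t-1}\|\le r_{t-1}/3,\qquad \|p_s-p_t\|\le r_t/2\quad(s\ge t).\tag{5}
$$

Hence $\lambda_t=(a_t,\tau_t)$ is a valid label.

Let $\tilde f_i$ be the maximum of $0$ and the left sides of all constraints held by machine $i$. Its objective is $f_i(x)=\eta^3\tilde f_i(d\cdot x)$.

**Lemma 4.3.** *These functions satisfy Assumption 2.2. With probability at least $0.99$, every $2^{-L}$-approximate solution, multiplied by $d$, satisfies $\|z-p_T\|\le2r_T$.*

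**Lemma 4.4.** *In Lemma 3.2, let $O$ be orthogonal and let $X$ be Haar orthogonal of order $k'\le D$. Suppose $D$ is large, $48\rho\le m\le k'/2$, and $\delta,\eta\le D^{-10}$. Let each transcript of a $\rho$-short protocol specify $V,Y\in\mathbb R^{k'\times m}$ with $V^\top V=I$. Then*

$$
\Pr\big[\|XV-Y\|_F\le\delta\big]\le12\,D^{2k'^2}\delta^{mk'/8}.
$$

**Remark 4.5 (The missing broadcast).** Up to the exceptional event in Lemma 4.3, our $f_i$ are nonnegative and have a common zero. For such inputs, step 2 of Algorithm 1 can be replaced by one bit from each machine, saying whether $f_i(\bar x)>2^{-L}$, and one rounded subgradient from a machine that says yes. The machines then send only $\tilde O((n+d)dL)$ bits. The additional factor $\min\{n,d\}$ in Theorem 4.1 is therefore the price of having no broadcast channel, and common randomness does not reduce it.

**Remark 4.6 (Smooth objectives).** The lower bound also holds for unconstrained, smooth, strongly convex objectives with condition number $2^{O(L)}$. With $\epsilon=2^{-L}$, extend each $f_i$ to a convex $1$-Lipschitz function on $\mathbb R^d$ and add the distance to the ball. Take the Moreau envelope with parameter $\epsilon$ and add $\epsilon\|x\|^2/2$. Projecting an $\epsilon$-solution onto the ball gives an $O(\epsilon)$-solution of (1). This does not conflict with [1], whose bounds grow polynomially in the inverse strong convexity.

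## 5 Linear Programming

The preceding instance has exponentially many linear pieces. A superlinear cost per machine persists for inputs of polynomial size.

**Theorem 5.1.** *Let $n\ge3$, $d\ge C_0$ and $L\ge C_0\sqrt d\log(nd)$. Consider linear programs in $d$ variables with $L$-bit integer coefficients, a public objective, and $(ndL)^{O(1)}$ constraints divided among the machines. Finding an optimal solution with probability $2/3$ costs $\Omega(nd^{3/2}L)$ bits.*

For this instance put

$$
k=T=\lfloor\sqrt d/4\rfloor,\quad D=2k^2,\quad N=\lceil(ndL)^{C_1}\rceil,\quad K=N^4,\quad \theta^{-1}=100\,nTk^2N.
$$

For $A\in[K]^{k\times k}$, let $X_0(A)\in\mathbb R^{2k\times k}$ be $A$ stacked on its entrywise square. A *random block* is $X=X_0(A)+\Xi$, where $A$ is uniform and each entry of $\Xi$ is an independent sum of $K$ independent uniform variables on $[-K^{-4},K^{-4}]$. The matrix $O_i$ is block diagonal with $T$ independent random blocks, padded with zero columns. Denote their integer matrices by $A_{i,1},\dots,A_{i,T}$.

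Let $\mathcal K\subset\mathbb R^{k+2}$ be the cone generated by the *vertices* $\langle u;v\rangle=(e_u,v,v^2)$, for $u\in[k]$ and $v\in[N]$. It is the cone over the product of a simplex and a polygon, so $k+N$ inequalities describe it. Let $s$ and $q_v$ be the linear forms with values $1$ and $(v-v')^2$ at each vertex $\langle u';v'\rangle$.

The variables are $x_1,\dots,x_T\in\mathbb R^{k+2}$ and $z',z''\in\mathbb R^D$. Fix $x_0=\langle u_0;v_0\rangle$ with $u_0=v_0=1$. Let $z$ list the first $k$ coordinates of each of $x_0,\dots,x_{T-1}$, padded with zeros. Machine 1 imposes $x_t\in\mathcal K$, $z'=Uz$ and $z''=Wz$. The objective is to minimize $\sum_{t=1}^T(4K^4)^{T-t}s(x_t)$.

A level-$t$ label is $(j,a,v,u',v')\in[k]\times[K]\times[N]\times[k]\times[N]$. At machine $i$ it names the constraint

$$
(x_t)_{u'}-q_{v'}(x_t)\ \ge\ s(x_{t-1})-3N^2\big[q_v(x_{t-1})+w^{(2)}-2aw^{(1)}+a^2s(x_{t-1})\big],\tag{6}
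$$

where $w^{(1)},w^{(2)}$ are coordinates $j$ and $k+j$ of block $t$ of $w_i$. The seed $\xi_t=(j_t,u_t,v_t)$ is uniform in $[k]^2\times[N]$, and

$$
\lambda_t=\big(j_t,\ A_{i_t,t}(j_t,u_{t-1}),\ v_{t-1},\ u_t,\ v_t\big).
$$

In writing their constraints, the machines round $U,W,B_i,Z_i$ to multiples of $\eta^2$. After scaling, all coefficients are integers of at most $L$ bits.

**Lemma 5.2.** *With probability at least $0.99$, the program has an optimum, and in every optimum $x_T$ is a positive multiple of $\langle u_T;v_T\rangle$.*

**Lemma 5.3.** *Fix all blocks of $O_i$ except one, with integer matrix $A$. A guess specified by the transcript of a $\rho$-short protocol equals $A$ with probability at most $3D^{4k^2}K^{21k\rho-k^2}$.*

**Remark 5.4.** The lower bound uses only the identity of the last vertex, which is $O(\log(ndL))$ bits of the solution.

## 6 Conclusion

At high accuracy, distributed convex optimization costs $\tilde\Theta(d^2)$ bits per machine for each bit of accuracy. The bound is proved tight only for $L\gtrsim d\log(nd)$. At inverse-polynomial accuracy our argument gives only $\Omega(ndL)$. We also do not know whether $3/2$ is the right exponent for linear programs of polynomial size.

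## Appendix A. Deferred Proofs in Section 3

### Proof of Lemma 3.2

Given the inputs, the probability of $\pi$ is a product $\alpha(B,Z)\beta(U,W)$ of functions with values in $[0,1]$. Set these functions to zero unless the entries of $B,U,W$ lie in $[0,1]$ and those of $Z$ lie in $[-D-2,1]$. This does not change $h_\pi$, and now

$$
\|\alpha\|_2\|\beta\|_2\le(D+3)^{D^2/2}.
$$

Let hats denote Fourier transforms in the second argument. The integral over $W$ is a convolution of two square-integrable functions, so

$$
h_\pi(X)=\int a(\Psi)\,\mathrm e(\eta\langle\Psi,O\rangle)\,d\Psi,\qquad
a(\Psi)=\iint\hat\alpha(B,\Psi)\hat\beta(U,\Psi)\,\mathrm e(-\langle\Psi,BU\rangle)\,dB\,dU.
$$

Take a singular value decomposition $\Psi=Q_1\operatorname{diag}(s_1\ge\dots\ge s_D)Q_2^\top$. Then

$$
\langle\Psi,BU\rangle=\sum_{j,l}s_j(Q_1^\top B)_{jl}(UQ_2)_{lj}.
$$

Each rotated entry lies in a fixed interval of length at most $\sqrt D$. On two such intervals, the kernel $\mathrm e(-sxy)$ has $L^2$ operator norm at most $\min\{\sqrt D,s^{-1/2}\}$, by the Hilbert–Schmidt bound and Plancherel. Norms multiply under tensor products, so

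$$
|a(\Psi)|\le\|\hat\alpha(\cdot,\Psi)\|_2\,\|\hat\beta(\cdot,\Psi)\|_2\prod_{j=1}^D\min\{\sqrt D,s_j^{-1/2}\}^D.
$$

Cauchy–Schwarz and Plancherel give $\int|a|\le\Gamma$. They also show that the region $s_{\rho+1}>\eta^{-1/2}$ contributes at most $\Gamma\zeta$.

On the remaining region, let $\Psi_\rho$ be the rank-$\rho$ truncation of $\Psi$. Take $\mu_\pi$ to be the image of $a(\Psi)\mathrm e(\eta\langle\Psi,O_0\rangle)\,d\Psi$ under the map

$$
\Psi\mapsto\big(\eta E^\top\Psi_\rho F,\ \eta E^\top(\Psi-\Psi_\rho)F\big).\qquad∎
$$

We will combine this lemma with the following fact.

**Lemma A.1.** *Let $H$ be a row-stochastic matrix of order $S$. If a complex matrix $H'$ of rank at most $r$, with $r\ge1$, differs from $H$ by at most $1/S$ in every entry, then $\operatorname{tr}H\le3r$.*

*Proof.* The rows of $H'$ have $\ell_1$ norm at most $2$, so its eigenvalues have modulus at most $2$. At most $r$ are nonzero. Hence $\operatorname{tr}H\le2r+1$. ∎

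### Proof of Proposition 3.5

Put $\Delta=\lceil nb/10^5\rceil$ and $C=\lfloor T\Delta/4\rfloor\ge10^{-6}nTb$. Fix the common random string and pad the protocol to exactly $C$ exchanges. Let the machines flip each reply independently with probability $1/(100C)$. This changes the success probability by at most $0.01$. A partial transcript $\pi$ is a vertex of the binary tree of replies.

**Step 1: hybrids.** Let $\omega$ collect all matrices, owners and seeds. Let $\mathbb P_t$ be the law in which only $\lambda_1,\dots,\lambda_{t-1}$ are inserted. The true law is $\mathbb P=\mathbb P_{T+1}$. Then

$$
\mathbb P_t(\pi\mid\omega)=\prod_i\chi_i^t(\pi),
$$

where $\chi_i^t(\pi)\ge(100C)^{-C}$ is the probability, over its decoys and flips, that machine $i$ replies as in $\pi$. This factor depends only on that machine's channel, the matrices it holds, and its planted labels below level $t$.

Inserting a label is the same as conditioning on its presence. Let $\phi_{i,t}(\pi,\lambda)$ be the factor by which $\chi_i^t(\pi)$ changes when $\lambda\in\Lambda_t$ is inserted. Thus

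$$
\mathbb P_{t+1}(\pi\mid\omega)=\phi_{i_t,t}(\pi,\lambda_t)\,\mathbb P_t(\pi\mid\omega).\tag{7}
$$

Given the replies, $\lambda$ is present with probability $\theta\phi_{i,t}(\pi,\lambda)$. Relative entropy with respect to a product measure is superadditive, so

$$
\sum_\lambda\mathrm{KL}\big(\mathrm{Ber}(\theta\phi_{i,t}(\pi,\lambda))\,\|\,\mathrm{Ber}(\theta)\big)\le\ln\frac1{\chi_i^t(\pi)}\le C\ln(100C).
$$

Call $\lambda$ *suspect* if $\phi_{i,t}(\pi,\lambda)>1+1/T$. Each suspect label contributes at least $\theta/(3T^2)$ to this sum.

At each of its exchanges, let machine $i$ add to its *level-$t$ list* all labels that would be suspect after either possible reply. The list has size at most $6T^2C^2\ln(100C)/\theta\le M$.

**Step 2: stopping times.** Say that level $t$ is *exposed* at a vertex if the next exchange adds $\lambda_t$ to the level-$t$ list of machine $i_t$. Let $\sigma_t$ be the first depth at which some level $s\ge t$ is exposed, and $\infty$ if there is none.

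Up to and including depth $\sigma_t$, the factors in (7) for levels $s\ge t$ are at most $1+1/T$. Therefore

$$
\mathbb P(\mathcal E)\le e\,\mathbb P_t(\mathcal E)\tag{8}
$$

for every event $\mathcal E$ determined by $\omega$ and the transcript stopped at $\min\{\sigma_t,C\}$.

For $t\ge2$ let $\mathcal E_t=\{\sigma_t<\infty,\ \sigma_t-\sigma_{t-1}<\Delta\}$. We will show that $\mathbb P_t(\mathcal E_t)\le5\gamma$.

Consider a level $s>t$ under $\mathbb P_t$. Since $i_s\ne i_{s-1}$, neither the transcript nor the level-$s$ list of machine $i_s$ uses $\xi_{s-1}$ or $\xi_s$. By condition 1, the probability that any level above $t$ is exposed is at most $\gamma$.

Let $\sigma'$ be the first depth at which level $t-1$ is exposed, or $C$ if there is none. Let $\mathcal L$ be the level-$t$ list of machine $i_t$ after $\min\{\sigma'+\Delta,C\}$ exchanges. If $\mathcal E_t$ holds and no level above $t$ is exposed, then $\lambda_t\in\mathcal L$.

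Call a machine *heavy* if it takes part in more than $4000C/n$ exchanges overall, or in more than $4000\Delta/n$ of the $\Delta$ exchanges after depth $\sigma'$. At most $n/2000$ machines are heavy. Under $\mathbb P_t$, the owner $i_t$ is independent of the transcript and $\sigma'$, and is uniform on at least $n/4$ machines. So it is heavy with probability at most $2\gamma$.

**Step 3: reduction to the game.** Let $\mathbb Q$ generate the transcript by $\mathbb P_{t-1}(\cdot\mid\omega)$ up to depth $\sigma'$, and by the conditional transition probabilities of $\mathbb P_t$ afterwards. By (7), $\mathbb P_t\le2\mathbb Q$.

For a fixed value $i$ of $i_t$, the players of the listing game can simulate $\mathbb Q$. Alice plays machine $i$. Bob plays the center and all other machines, sampling their matrices $B_{i'}$ himself. Replies are sampled from ratios of the factors $\chi$. Alice's factor is the same in both hybrids, because $i\ne i_{t-1}$.

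In the first phase they run the protocol under $\mathbb P_{t-1}$, which does not use $(i_{t-1},\xi_{t-1})$. In the second phase Bob computes $\lambda_{t-1}$ and $\sigma'$, and tells Alice how far to rewind her channel. They then run up to $\Delta$ further exchanges under $\mathbb P_t$.

They cut off each phase when Alice's channel would exceed the corresponding heaviness threshold. They spend three bits per exchange on her channel, one of which signals continuation. The two phases then cost at most

$$
0.06\,Tb+1\le Tb\qquad\text{and}\qquad 0.24\,b+1+\lceil\log(Tb)\rceil\le b
$$

bits. If machine $i$ is not heavy in the $\mathbb Q$-transcript, Alice obtains $\mathcal L$. By condition 2,

$$
\mathbb P_t(\lambda_t\in\mathcal L,\ i_t\text{ not heavy})\le2\gamma.
$$

Together with Step 2, this gives $\mathbb P_t(\mathcal E_t)\le5\gamma$. By (8), $\mathbb P(\mathcal E_t)\le5e\gamma$.

**Step 4: conclusion.** If $\sigma_T<\infty$, the $T-1$ nonnegative gaps $\sigma_t-\sigma_{t-1}$ sum to at most $T\Delta/4$. At least $T/2$ of the events $\mathcal E_t$ then hold. By Markov's inequality, $\mathbb P(\sigma_T<\infty)\le10e\gamma$.

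Under $\mathbb P_T$ the transcript does not use $\xi_T$. By (8) and condition 3, the $\mathbb P$-probability that $\sigma_T=\infty$ and the output lies in $\mathcal A$ is at most $e\gamma$. Finally, $0.01+11e\gamma<0.05$. ∎

## Appendix B. Deferred Proofs in Section 4

The hypothesis $L\ge C_0\log(nd)$ makes $\ell/\log K$ larger than any prescribed constant. In particular $T\ge4$. By the definition of $T$ we also have $\eta\le r_T$.

### Proof of Lemma 4.3

On the ball of radius $d$, each $\tilde f_i$ is convex with Lipschitz constant $O(d^2/\eta)\le\eta^{-2}$. This gives Assumption 2.2.

Define

$$
\Phi_t=y_t-2\langle p_t,z\rangle+\|p_t\|^2-R_t.
$$

We have $2p_{t-1}-p_t=q_t$ and $\|p_t\|^2+\|q_t\|^2=2\|p_{t-1}\|^2+2\|q_t-p_{t-1}\|^2$. So when $w_{i_t}=O_{i_t}z$, the left side of the planted constraint (4) equals $\Phi_t-2\Phi_{t-1}$.

*A feasible point.* Take $z=p_T$, $z'=Uz$ and $z''=Wz$, and choose each $y_t$ so that $\Phi_t=0$. By (5),

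$$
s_t:=y_t-\|z\|^2=R_t-\|p_T-p_t\|^2\in[0,2r_t^2].
$$

This point has norm at most $d$. It satisfies the planted constraints and those of machine 1. For a decoy at machine $i$, the left side of (4) is

$$
s_t-2s_{t-1}+\tau-\|O_iz-a\|^2.
$$

This is negative unless $\|O_iz-a\|\le3r_{t-1}$. There are at most $6K^2(7K)^k$ such labels for each machine and level. The decoys are independent of $p_T$ and the $O_i$, so with probability at least $0.99$ none of these labels is a decoy. In that case $\min f=0$.

*Approximate solutions.* When $\min f=0$, a $2^{-L}$-approximate solution violates each constraint by at most $n2^{-L}\eta^{-3}\le\eta^6$. By (2), $\|w_i-O_iz\|\le(k+1)\eta^5$. It follows that $\Phi_0\le\eta^4$ and $\Phi_t\le2\Phi_{t-1}+\eta^4$. Hence

$$
\|z-p_T\|^2\le\Phi_T+R_T+\eta^6\le2r_T^2+2^{T+2}\eta^4\le4r_T^2.\qquad∎
$$

### Proof of Lemma 4.4

Transcript $\pi$ specifies $(V_\pi,Y_\pi)$. We may assume $\|Y_\pi\|_F\le2\sqrt{k'}$, since larger guesses always fail. Put $J=\lfloor4k'/\delta^2\rfloor$ and

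$$
\kappa_\pi(X)=\Big(1-\frac{\|XV_\pi-Y_\pi\|_F^2}{9k'}\Big)^J\in[0,1].
$$

This polynomial has degree at most $2J$. It is at least $1/2$ when the guess succeeds.

Given the earlier columns, column $j$ of $XV_\pi$ is uniform on the unit sphere of a space of dimension $k'-j+1$. A ball of radius $\sqrt\delta$ covers at most a $\delta^{(k'-j)/2}$ fraction of that sphere. Thus

$$
\mathbb E\kappa_\pi\le\delta^{mk'/4}+e^{-1/(3\delta)}\le2\delta^{mk'/4}.
$$

The matrix $H_{\pi'\pi}=\mathbb E[h_\pi\kappa_{\pi'}]/\mathbb E\kappa_{\pi'}$ is row-stochastic. The success probability is at most

$$
2\sum_\pi\mathbb E[h_\pi\kappa_\pi]\le4\delta^{mk'/4}\operatorname{tr}H.\tag{9}
$$

In Lemma 3.2 we have $2\pi|\langle\Psi'',X\rangle|\le\eta^{1/4}$. Replace $\mathrm e(\langle\Psi'',X\rangle)$ by its Taylor polynomial of degree less than $\rho D$, which has error at most $\zeta$. This approximates each $h_\pi$ uniformly within $2\Gamma\zeta$. Let $H'$ be the matrix formed from these approximations. We bound its rank.

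The function $\mathrm e(\langle\Psi',X\rangle)$ depends only on $XR$ for some orthonormal frame $R\in\mathbb R^{k'\times\rho}$. In $H'$ it is integrated only against polynomials of degree less than $J'=2J+\rho D\le\delta^{-3}$. We may therefore replace it by its Haar $L^2$ projection onto those polynomials.

That projection commutes with right translations. Its value is thus invariant under the orthogonal maps that fix $R$, and by averaging it has an invariant polynomial representative of degree less than $J'$. The first fundamental theorem for the orthogonal group [17] says that an invariant polynomial in several vectors is a polynomial in their inner products. Apply it to the rows of $X$ projected onto $R^\perp$. The representative is then a polynomial in $XR$ and

$$
X(I-RR^\top)X^\top=I-(XR)(XR)^\top.
$$

So on the group it is a polynomial in $XR$ of degree less than $J'$.

There are at most $J'^{k'\rho}$ monomials of this kind. Each expands into at most $J'^{k'\rho}$ monomials in $R$, whose coefficients are fixed functions of $X$. All the projections therefore lie in one space of dimension at most $\delta^{-6k'\rho}$.

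The Taylor polynomials lie in a space of dimension at most $D^{2k'^2}$. Hence $\operatorname{rank}H'\le D^{2k'^2}\delta^{-6k'\rho}$. The protocol is $\rho$-short, so Lemma A.1 applies. The claim follows from (9) and $6\rho\le m/8$. ∎

### Proof of Theorem 4.1

We apply Proposition 3.5 with $b=\lfloor c_1D\ell\rfloor$ and $\mathcal A=\{\|z-p_T\|\le2r_T\}$. For $C_1$ large,

$$
M\le K^3(56kG)^k,\qquad K\le G^2.
$$

*Conditions 1 and 3.* Fix $j_{t-1}$ and $j_t$. Distinct values of $v_{t-1}$ give points $p_{t-1}$ at distance at least $r_{t-1}$ from each other. By (5), a value of $a_t$ is therefore consistent with at most one $v_{t-1}$, and then with at most one $v_t$. Its probability is at most $G^{-2k}\le\gamma/(TM)$.

Similarly, a fixed $z$ is within $2r_T$ of $p_T$ with probability at most $(5/G)^k\le\gamma$.

*Condition 2.* Let the history reveal the other matrices $O_{i'}$, the pairs $(i_s,\xi_s)_{s\le t-2}$, and the vector $O_i(p_{s-1}+r_{s-1}e_{j_s}/8)$ for each $s\le t-2$ with $i_s=i$.

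Each vector to which $O_i$ is applied is determined by earlier revelations. Given the history, we thus have $O_i=O_0+EXF^\top$ with $X$ Haar of order $k'\ge k-T$. Here $F$ spans the orthogonal complement of those vectors.

Suppose the game is won with probability above $\gamma$. Run its first phase once, and let Bob draw $(i_{t-1},v_{t-1})$. From the saved state, run the second phase once for each value $j\in[k]$ of $j_{t-1}$. This gives lists $\mathcal L_j$ and corresponding points $p_{t-1}^{(j)}$.

Let $\beta_j$ be the probability, over $\xi_t$ alone, that run $j$ wins. The expected average of the $\beta_j$ exceeds $\gamma$. So with probability at least $\gamma/2$, at least $\gamma k/4$ indices satisfy $\beta_j\ge\gamma/4$.

Each value of $a_t$ has probability at most $G^{-k}$ over $\xi_t$. For each of these indices, $\mathcal L_j$ thus contains at least $\gamma G^k/4$ labels $(a,\tau)$ with

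$$
\|a-O_ip_{t-1}^{(j)}\|\le r_{t-1}/3.\tag{10}
$$

Alice picks a uniform set $\mathcal J\subset[k]$ of size $\lceil\gamma k/4\rceil$. For each $j\in\mathcal J$ she picks a uniform label of $\mathcal L_j$, with first component $a^{(j)}$. All her choices satisfy (10) with probability at least

$$
\frac\gamma2\,2^{-k}\Big(\frac{\gamma}{4K^3(56k)^k}\Big)^k\ge G^{-7k}(56k)^{-k^2}.\tag{11}
$$

Up to a rounding error of norm at most $r_{t-1}\sqrt k/2$, the point $p_{t-1}^{(j)}$ equals a common vector minus $r_{t-2}e_j/8$. So when all her choices satisfy (10), every unit vector $x$ supported on $\mathcal J$ with $\sum_jx_j=0$ satisfies

$$
\Big\|O_ix+\frac8{r_{t-2}}\sum_jx_ja^{(j)}\Big\|\le\frac{8k}K=\frac1G.
$$

The zero-sum vectors supported on $\mathcal J$ that lie in the range of $F$ form a space of dimension at least

$$
\gamma k/4-1-T\ge m:=\lceil\gamma k/10\rceil.
$$

Fix an orthonormal $m$-frame $FV$ in this space, as a function of $\mathcal J$ and the history. Alice sends $\mathcal J$ and her estimate of $XV=E^\top O_iFV$, clipped and rounded, using $O(k^2\log K)$ bits. With probability at least (11), its Frobenius error is at most $\delta=G^{-1/2}$.

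The whole protocol uses at most $2kb+O(k^2\log K)$ bits. With $\rho=\lfloor m/48\rfloor$ it satisfies (3), since $c_1$ is small and $\ell/\log K$ is large. Apply Lemma 4.4 for each value of the history. It bounds the success probability by

$$
12\,k^{2k^2}G^{-\gamma k^2/320}.
$$

This contradicts (11) when $C_1$ and $k$ are large, and proves condition 2.

By Lemma 4.3, a correct protocol outputs an element of $\mathcal A$ with probability at least $2/3-0.01$. Proposition 3.5 shows that its cost is $\Omega(nTb)$, which is the stated bound. ∎

### Proof of Theorem 4.2

We use two facts about a convex body with centroid $0$ and identity covariance. It lies in the ball of radius $d+1$ [18]. Every halfspace at distance at most $t$ from $0$ contains at least a $1/e-t$ fraction of its volume [19].

Suppose first that all tests are correct. Put $g=\frac1n\sum_ig_i$ and $v=\sum_iv_i=\Sigma^{1/2}g$. Then $\|N_j-2^jv\|_\infty\le n$, and scale $0$ fits. Let $\epsilon=2^{-L}$ and $\epsilon'=\epsilon/(200(d+1)^2)$. We show by induction that $P$ contains every $\epsilon'$-approximate solution.

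If $j^*$ fits, then $\|v\|\le\epsilon/(d+1)$. For a minimizer $x^*\in P$ we get

$$
f(\bar x)-f(x^*)\le\langle g,\bar x-x^*\rangle\le(d+1)\|v\|\le\epsilon.
$$

Otherwise the scale $j<j^*$ found by bisection satisfies

$$
\|v\|\ge\frac{Q2^{-j}}4\ge25\epsilon',\qquad \|2^{-j}N_j-v\|\le\frac{\|v\|}{100(d+1)}.
$$

An $\epsilon'$-approximate solution $x\in P$ has $\langle g,x-\bar x\rangle\le\epsilon'$. Hence

$$
\langle2^{-j}N_j,\Sigma^{-1/2}(x-\bar x)\rangle\le\|v\|/20,
$$

and $x$ survives the cut.

These solutions occupy at least an $(\epsilon'/2)^d$ fraction of the ball. Each cut removes at least a $1/e-1/10$ fraction of $P$. The algorithm therefore stops within $O(dL)$ iterations, and we impose this limit on every run.

For each test, use a fresh prime chosen uniformly among the first $(2ndL)^{C}$ primes above $2Q$, for a large constant $C$. Declare a fit when all residues of the sum lie in $[-Q,Q]$.

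A scale that fits is always recognized, and $N_j$ is recovered. A false fit requires the prime to divide one of $2Q+1$ nonzero integers of $O(j^*)$ bits each. By a union bound, all tests are correct with probability at least $2/3$.

Each iteration makes $O(\log j^*)$ tests, and each test costs $O(nd\log(2ndL))$ bits. Sending $N_j$ costs no more than a test. ∎

## Appendix C. Deferred Proofs in Section 5

### Proof of Lemma 5.2

After rounding, the constraints of machine 1 give $w_i=\tilde O_iz$, where $\tilde O_i$ differs from $O_i$ by $O(D\eta)$ in each entry. The matrix $\tilde O_i$ need not be block diagonal. We first evaluate the constraints with $O_i$, and then account for the difference.

Put $\mathsf S=\sum_{t=0}^Ts(x_t)\ge1$. Replacing $O_i$ by $\tilde O_i$ changes the right side of (6) by a linear form in $x_0,\dots,x_{T-1}$. Its value on any vertex in any layer is at most $\sqrt\eta$ in absolute value, so the change is at most $\sqrt\eta\,\mathsf S$. Our hypothesis on $L$ gives $\sqrt\eta\le K^{-10T}$.

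*Values at vertices.* The left side of (6) equals $1$ at $\langle u';v'\rangle$ and lies in $[-N^2,0]$ at all other vertices. With $O_i$, the right side at the vertex $\langle u;\bar v\rangle$ is

$$
1-3N^2\big[(v-\bar v)^2+(a-A_{i,t}(j,u))^2\big],
$$

up to an error of at most $1/4$ caused by $\Xi$. It is always at least $-K^4/2$. For the planted constraint, its value $\nu_t$ at $\langle u_{t-1};v_{t-1}\rangle$ lies in $[3/4,5/4]$.

*A feasible point.* Consider $x_t=\mu_t\langle u_t;v_t\rangle$, with $\mu_0=1$. The planted constraints read

$$
\mu_t\ge\nu_t\mu_{t-1}+\sum_{s=0}^T\varepsilon_{ts}\mu_s,\qquad |\varepsilon_{ts}|\le K^{-10T}.
$$

Write them as $(I-\mathsf N-\mathsf E)\mu\ge\mathsf b$, for $\mu=(\mu_1,\dots,\mu_T)$. Here $\mathsf N$ has the $\nu_t$ on its subdiagonal and $\mathsf E=(\varepsilon_{ts})_{t,s\ge1}$.

The inverse of $I-\mathsf N$ is lower triangular, with entries $\nu_{s+1}\cdots\nu_t$. By a Neumann series, $\mathsf R=(I-\mathsf N-\mathsf E)^{-1}$ differs from it by at most $K^{-9T}$ in each entry. Thus $\mu^*=\mathsf R\mathsf b$ satisfies

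$$
|\mu_t^*-\nu_1\cdots\nu_t|\le K^{-8T}.
$$

In particular $0<\mu_t^*\le1.5\mu_{t-1}^*$. The resulting point $x^*$ meets the planted constraints with equality.

For each machine and level, $k^2N$ labels have $a=A_{i,t}(j,u_{t-1})$ and $v=v_{t-1}$. With probability at least $0.99$, none of them is a decoy. For every other label, the right side of (6) at $x^*$ is at most $(1.5-3N^2)\mu_{t-1}^*$. Its left side is at least $-1.5N^2\mu_{t-1}^*$. So $x^*$ is feasible.

*Optimality.* Let $\mathsf c_t=(4K^4)^{T-t}$ and $\mathsf y=\mathsf R^\top\mathsf c$. The description of $\mathsf R$ gives

$$
\mathsf c_t/2\le\mathsf y_t\le2\mathsf c_t.
$$

Write any feasible $x_t$ as a nonnegative combination of vertices. Let $\mu_t$ be the weight on $\langle u_t;v_t\rangle$ and $\mu_t'$ the total weight elsewhere, with $\mu_0'=0$. The planted constraints imply

$$
\big[(I-\mathsf N-\mathsf E)(\mu-\mu^*)\big]_t\ge-\tfrac12K^4\mu_{t-1}'-K^{-10T}\sum_s\mu_s'.
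$$

Multiply by $\mathsf y_t$ and sum over $t$. This gives $\mathsf c^\top(\mu-\mu^*)\ge-\frac12\mathsf c^\top\mu'$.

The objective $\mathsf c^\top(\mu+\mu')$ therefore exceeds its value at $x^*$ by at least $\frac12\mathsf c^\top\mu'$. So $x^*$ is optimal, and every optimum has $\mu'=0$. Since $\mathsf y>0$, every optimum also meets the planted constraints with equality. Hence $\mu=\mu^*$. ∎

### Proof of Lemma 5.3

Let $\bar h_\pi(A)=\mathbb E_\Xi\,h_\pi(X_0(A)+\Xi)$. In Lemma 3.2, averaging over $\Xi$ multiplies the character with frequency $\Psi=\Psi'+\Psi''$ by $\mathbb E\,\mathrm e(\langle\Psi,\Xi\rangle)$.

If an entry of $\Psi$ exceeds $K^4$ in absolute value, this multiplier has modulus at most $(2\pi)^{-K}\le\zeta$. We discard those frequencies.

For the remaining frequencies,

$$
2\pi|\langle\Psi',X_0(A)\rangle|\le K^7/6,\qquad 2\pi|\langle\Psi'',X_0(A)\rangle|\le\eta^{1/4}.
$$

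Replace the two exponentials by their Taylor polynomials of degrees less than $K^7$ and $\rho D$, respectively. Each has error at most $\zeta$. We obtain an approximation of $\bar h_\pi$ within $5\Gamma\zeta$.

Factor $\Psi'$ as the product of a $2k\times\rho$ matrix and a $\rho\times k$ matrix. Expanding in their $3k\rho$ entries shows that the first Taylor polynomials lie in a space of functions of $A$ of dimension at most $K^{21k\rho}$. The second ones lie in a space of dimension at most $D^{4k^2}$.

Let $A_\pi$ be the guess specified by $\pi$. Lemma A.1, applied to $H_{\pi'\pi}=\bar h_\pi(A_{\pi'})$, gives

$$
\sum_\pi\bar h_\pi(A_\pi)\le3D^{4k^2}K^{21k\rho}.
$$

The success probability is $K^{-k^2}$ times this sum. ∎

### Proof of Theorem 5.1

Apply Proposition 3.5 with $b=\lfloor c_1D\ell\rfloor$. Let $\mathcal A$ be the set of outputs whose $x_T$ is a positive multiple of $\langle u_T;v_T\rangle$. For $C_1$ large, $M\le N^{3/2}$.

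The label $\lambda_t$ contains $(v_{t-1},v_t)$, so each of its values has probability at most $N^{-2}\le\gamma/(TM)$. A fixed output lies in $\mathcal A$ with probability at most $1/N$. This verifies conditions 1 and 3.

For condition 2, let the history reveal $(i_s,\xi_s)_{s\le t-2}$ and all hidden blocks except block $t$ of machine $i$. Write $A=A_{i,t}$. Suppose the game is won with probability above $\gamma$.

Run the first phase once, and let Bob draw everything he would receive except $u_{t-1}$. Run the second phase for each value $u\in[k]$ of $u_{t-1}$, obtaining lists $\mathcal L_u$, which we may assume nonempty.

Call $(j,u)$ *caught* if $A(j,u)$ is the $a$-component of some label in $\mathcal L_u$. The expected fraction of caught pairs exceeds $\gamma$. So with probability at least $\gamma/2$, at least $\gamma k^2/2$ pairs are caught.

Alice guesses each entry $A(j,u)$ independently. With probability $1/2$ she guesses uniformly from $[K]$. Otherwise she takes the $a$-component of a uniform label of $\mathcal L_u$. She then sends the whole guess. It equals $A$ with probability at least

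$$
\frac\gamma2(2K)^{-k^2}(K/M)^{\gamma k^2/2}\ge\frac\gamma2\,2^{-k^2}K^{\gamma k^2/4-k^2}.
$$

The protocol uses at most $2kb+O(k^2\log K)$ bits. With $\rho=\lfloor\gamma k/200\rfloor$ it satisfies (3), because $c_1$ is small and $L\ge C_0\sqrt d\log(nd)$. Lemma 5.3 bounds its success probability by

$$
3D^{4k^2}K^{0.105\gamma k^2-k^2},
$$

which is a contradiction for $C_1$ large.

Proposition 3.5 and Lemma 5.2 now give the lower bound $\Omega(nTb)=\Omega(nd^{3/2}L)$. ∎
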